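# A Square Law for the Pessimism of Single-Window Deadline Failure Probability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many analyses of the Worst-Case Deadline Failure Probability (WCDFP) rest on one number $\rho$: the probability that the synchronous demand overloads a time window, minimized over the window length. The recent busy-period algorithm of Liu, Jiang, Mu, Yi and Guan returns a value between $\rho$ and $N\rho$, where $N$ counts busy period starting points. We determine how far the exponent of this bound can be improved, for constrained-deadline sporadic tasks with independent execution times under uniprocessor fixed-priority preemptive scheduling. If the higher priority tasks never miss their deadlines, then for every fixed $\varepsilon>0$ the WCDFP is at least $\rho^{2+\varepsilon}$ divided by a polynomial in the number of jobs in the deadline window. In general, the same holds after the failure probabilities of the higher priority jobs are added. The exponent 2 is optimal: we construct rate-monotonic sets of $k$ tasks whose lowest priority task has WCDFP exactly $\rho^{2-3/(k+1)}$.

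## I. Introduction

Probabilistic real-time analysis certifies that deadline misses are rare. Its bounds are usually judged by comparing them with earlier bounds, and successive methods differ by many orders of magnitude. Such comparisons do not show how much pessimism is left.

Liu et al. [1] recently improved the safe analyses of [3] by summing over the possible starting points of a busy period. A miss requires that *every* window from the starting point is overloaded. Their interference bound keeps only the *one* window that is least likely to be overloaded, and calls its overload probability $\rho$. This step allows Chernoff bounds and task-level convolution to be used. For deterministic tasks it loses nothing. For probabilistic tasks, different windows can be overloaded by different rare events, and multiplying over the windows gives a lower bound whose exponent grows with their number.

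This paper shows that all windows together cost only about as much as two. Let $n$ be the number of jobs in the deadline window. Suppose that execution times are independent, deadlines are constrained, $\rho>0$, and the higher priority tasks never miss. We prove
$$\mathrm{WCDFP}_k\ \ge\ (\rho/15)^{2+\varepsilon}(2n)^{-12-8/\varepsilon}\qquad\text{for every }\varepsilon>0,$$
for arbitrary periods, priorities and execution time distributions. If each task takes its largest execution time with probability at least $p$, the exponent is exactly 2, up to a factor of order $n^3/p$ and logarithms. This second bound holds even when $\rho$ is replaced by its Chernoff bound. When higher priority tasks can miss, both bounds hold for the largest WCDFP among $\tau_1,\dots,\tau_k$, after division by $n$.

Thus no safe analysis can do much more than square the bound returned by the algorithm of [1]. We also construct task sets, with two execution times per task, on which essentially the whole square is available. With 25 tasks and the abnormal-mode probability $0.025$ used in [1], that algorithm returns more than $2\times10^{-42}$, while the exact WCDFP is about $3\times10^{-79}$.

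## II. System Model and Definitions

We use the model of [1]. Time is discrete. Sporadic tasks $\tau_1,\dots,\tau_k$, with $k\ge2$, are indexed by decreasing priority and scheduled preemptively on one processor. Task $\tau_i$ has minimum inter-arrival time $T_i$ and relative deadline $D_i\le T_i$. All execution times are independent. Those of $\tau_i$ are copies of a variable $\mathcal C_i$ with finitely many positive integer values. A job is aborted when it misses its deadline.

**Definition 1.** $\mathrm{WCDFP}_i$ is the largest deadline miss probability of a job of $\tau_i$, over all jobs and all release time patterns fixed in advance.

The analyzed task is $\tau_k$. Write $D=D_k$ and $n_i(t)=\lceil t/T_i\rceil$. A *window* is an integer $t$ with $1\le t\le D$.

In the *synchronous pattern*, all tasks release periodically from time 0. Let $J_t$ be the set of jobs released before $t$ in this pattern, and let $n=|J_D|\ge2$. Job $\ell$ has execution time $X_\ell$, and $W(t)=\sum_{\ell\in J_t}X_\ell$.

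**Definition 2.** The *failure sum* of $\tau_k$ is
$$\Phi_k=\mathrm{WCDFP}_k+\sum_{i<k}n_i(D)\,\mathrm{WCDFP}_i .$$

If the higher priority tasks never miss, then $\Phi_k=\mathrm{WCDFP}_k$. In all cases $\Phi_k\le n\max_{i\le k}\mathrm{WCDFP}_i$. Our aim is a lower bound on $\Phi_k$.

The extra terms are needed because aborted work does not interfere. For example, take $(\mathcal C_1,D_1,T_1)=(2,1,2)$ and $(\mathcal C_2,D_2,T_2)=(1,2,2)$. Then $W(t)>t$ for every window, yet $\tau_2$ never misses.

## III. Review of Existing Results

Three quantities are associated with the synchronous pattern:
$$\sigma=\mathbb P\big(W(t)>t\text{ for all windows }t\big),$$
$$\rho=\min_t\mathbb P(W(t)>t),\qquad \rho_{\rm CB}=\min_t\inf_{\theta\ge0}e^{-\theta t}\,\mathbb E e^{\theta W(t)} .$$
They satisfy $\sigma\le\rho\le\rho_{\rm CB}\le1$. The first can be computed by job-by-job convolution as in [4], the second by task-level convolution [6], and the third is the Chernoff bound of [5].

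Chen et al. [3] showed that considering only the synchronous pattern is unsafe. Their two repairs, carry-in and inflation, enlarge the demand in each window, so both return at least $\rho$.

Liu et al. [1] bound the number of busy period starting points by
$$N=1+\sum_{i<k}\Big\lceil\frac{D_i+\dots+D_{k-1}}{T_i}\Big\rceil .$$
Their Algorithm 1 charges at most $\rho$ to each starting point, and it always charges $\rho$ to the release time of the analyzed job. Its output therefore satisfies
$$\rho\le \mathrm{ALG}_k\le N\rho. \tag{1}$$
The Chernoff variant satisfies (1) with $\rho_{\rm CB}$ in place of $\rho$.

Inequalities (4) and (10) of [1] also give $\mathrm{WCDFP}_k\le N\sigma$. The passage from $\sigma$ to $\rho$ is the Fréchet step in their Theorem 3. Whatever this step loses can be recovered, up to the factor $N$, by computing the synchronous busy period distribution exactly. The question is how large the loss can be.

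Consider three implicit-deadline tasks, each taking its larger execution time with probability $p$:

- $\tau_1$: $T_1=25$ and $\mathcal C_1\in\{1,2\}$;
- $\tau_2$: $T_2=27$ and $\mathcal C_2\in\{3,6\}$;
- $\tau_3$: $T_3=31$ and $\mathcal C_3\in\{9,18\}$.

Windows 27 and 31 each need four jobs to take their larger value, but not the same four. Hence $\rho=p^4$ and $\sigma=p^5$.

## IV. New Analysis

We want to overload all windows at once. We first show that it suffices to control the windows longer than $D/2$. We then tilt the execution time distributions upward, and bound the probability that the demand stays above its tilted mean throughout.

### A. Preparation

**Lemma 1.** $\Phi_k\ge\sigma$.

*Proof.* Use the synchronous pattern and suppose that no job of $J_D$ misses its deadline. The job of $\tau_k$ then finishes at some time $t\le D$. It executes in $[t-1,t)$, so all higher priority jobs released before $t$ have completed, and $W(t)\le t$. Hence the event defining $\sigma$ implies that some job of $J_D$ misses. The union bound completes the proof. ∎

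A job of $J_D$ is *early* if it is released before $D/2$, and *late* otherwise. Let $E$ be the set of early jobs. A task has no more late jobs than early jobs, so we call its $x$-th early job the *twin* of its $x$-th late job.

A window is *short* if $t\le D/2$, and *long* otherwise. Thus $J_t\subseteq E$ for short windows and $E\subseteq J_t$ for long ones.

**Lemma 2.** Give each early job a number $\mu_\ell\ge0$, and each late job the number of its twin. Suppose that $\delta\ge0$ and $\sum_{J_u}\mu_\ell\ge u+\delta$ for every long window $u$. For a short window $t$, let $M(t)$ be the sum over $i$ of the $n_i(t)$ largest numbers among the early jobs of $\tau_i$. Then $M(t)\ge t+\delta/n$.

*Proof.* Let $h=\lfloor D/t\rfloor\ge2$ and $g=\min(h,n)\ge2$. The window $u=ht$ is long, and $n_i(u)\le g\,n_i(t)$ for each $i$. Each early job supplies its number to at most $2\le g$ jobs of $J_u$. Therefore
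$$gM(t)\ge\sum_{J_u}\mu_\ell\ge ht+\delta\ge gt+\delta .$$
Divide by $g\le n$. ∎

### B. Bounding the Probability of Staying Above the Tilted Mean

In this subsection $X_1,\dots,X_m$, with $m\le n$, are any independent variables with finitely many values. Each takes its largest value with probability at least $e^{-b}$. Fix $\theta>0$.

**Definition 3.** Let $\Lambda_\ell=\ln\mathbb Ee^{\theta X_\ell}$ and $Y_\ell=\theta X_\ell-\Lambda_\ell$. The *tilted measure* $\mathbb Q$ has density $\exp(\sum_\ell Y_\ell)$ with respect to $\mathbb P$. Put
$$\mu_\ell=\mathbb E_{\mathbb Q}X_\ell=\Lambda_\ell'(\theta),\qquad I_\ell=\mathbb E_{\mathbb Q}Y_\ell=\theta\mu_\ell-\Lambda_\ell,\qquad I=\sum_\ell I_\ell .$$

The variables remain independent under $\mathbb Q$. Since $\Lambda_\ell\ge\theta\max X_\ell-b$, and $I_\ell$ is a relative entropy, we have
$$Y_\ell\le b,\qquad 0\le I_\ell\le b,\qquad \mathbb E_{\mathbb Q}e^{-Y_\ell}=1. \tag{2}$$

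Let $S_x=\theta\sum_{\ell\le x}(X_\ell-\mu_\ell)=\sum_{\ell\le x}(Y_\ell-I_\ell)$ for $0\le x\le m$. Define a forward and a backward event:
$$\mathscr F=\{S_x>-1/n\text{ for all }x\},\qquad \mathscr B=\{S_m-S_x\le1\text{ for all }x\}.$$

**Lemma 3.** $\mathbb Q(\mathscr F)\ge\dfrac1{1+n^2b}$ and $\mathbb Q(\mathscr B)\ge\dfrac{1-1/e}{1+I}$.

*Proof.* Under $\mathbb Q$, the steps of $S$ have mean zero and are at most $b$. Stop the martingale $1/n+S_x$ when it first becomes nonpositive. Optional stopping gives
$$1/n\le\mathbb E_{\mathbb Q}[(1/n+S_m)\mathbf 1_{\mathscr F}]\le(1/n+nb)\,\mathbb Q(\mathscr F).$$

Next let $x$ decrease from $m$, and stop the martingale $1-(S_m-S_x)$ when it first becomes negative. This gives $1\le\mathbb E_{\mathbb Q}[(1-S_m)\mathbf 1_{\mathscr B}]$, so $\beta=\mathbb Q(\mathscr B)$ is positive. By (2), $\mathbb E_{\mathbb Q}e^{-S_m}=e^I$. Jensen's inequality then gives $\mathbb E_{\mathbb Q}[-S_m\mid\mathscr B]\le I+\ln(1/\beta)$. Hence
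$$1\le\beta(1+I)+\beta\ln(1/\beta)\le\beta(1+I)+1/e .\qquad∎$$

Returning from $\mathbb Q$ to $\mathbb P$ multiplies the probability of a path by $e^{-I-S_m}$. We therefore need paths in $\mathscr F$ that end low. We obtain them by joining a forward path to a backward path.

**Lemma 4.**
$$\mathbb P(\mathscr F)\ \ge\ \frac{e^{-I-b}}{4.5\,n^3(1+b)(1+I)}\ \ge\ (2n)^{-4}e^{-I-2b}.$$

*Proof.* The case $m=0$ is trivial. Otherwise draw $X'$ and $X''$ independently from $\mathbb Q$. For $0\le x\le m$ let
$$H^x=(X'_1,\dots,X'_x,X''_{x+1},\dots,X''_m),\qquad V_x=S_m(H^x).$$

Suppose that $X'\in\mathscr F$ and $X''\in\mathscr B$. Then $V_0\le1$. Let $x\ge1$ be the first index with $V_x>1$, or let $x=m$ if there is none. In both cases $V_{x-1}\le1$, so
$$V_x=V_{x-1}+Y'_x-Y''_x\le1+b-Y''_x .$$
Moreover $H^x\in\mathscr F$. Its partial sums up to $x$ are those of $X'$. If $x<m$, each later partial sum equals $V_x>1$ minus a centered suffix sum of $X''$, which is at most 1, and so it is positive.

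We have shown that
$$\mathbf 1\{X'\in\mathscr F,\ X''\in\mathscr B\}\le\sum_{x=1}^m\mathbf 1\{H^x\in\mathscr F\}\,e^{1+b-V_x-Y''_x}.$$
Each $H^x$ has law $\mathbb Q$ and is independent of $Y''_x$. Taking expectations and using (2),
$$\mathbb Q(\mathscr F)\,\mathbb Q(\mathscr B)\le m\,e^{1+b}\,\mathbb E_{\mathbb Q}[\mathbf 1_{\mathscr F}e^{-S_m}]=m\,e^{1+b+I}\,\mathbb P(\mathscr F).$$
The first inequality of the lemma follows from Lemma 3 and $e/(1-1/e)<4.5$. The second follows from $1+I\le n(1+b)$ and $(1+b)^2\le2e^b$. ∎

## V. Bounding WCDFP

### A. The Lower Bound of WCDFP

**Theorem 1.** Suppose that $\rho>0$ and that every $\mathcal C_i$ takes its largest value with probability at least $p$. Then
$$\Phi_k\ \ge\ \sigma\ \ge\ \frac{p\,\rho_{\rm CB}^{\,2}}{100\,n^3\ln(e/p)\ln(e/\rho_{\rm CB})}.$$

*Proof.* Let $K=\ln(1/\rho_{\rm CB})$ and $b=\ln(1/p)$. Apply Definition 3 to the jobs of $J_D$ in release order, so that every $J_t$ is a prefix. The definition of $\rho_{\rm CB}$ gives $\theta t-\sum_{J_t}\Lambda_\ell\le K$. Hence, for every long window $t$,
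$$\theta\Big(\sum_{J_t}\mu_\ell-t\Big)\ \ge\ \sum_{E}I_\ell-K. \tag{3}$$

We choose $\theta$ so that $\sum_EI_\ell\le K+1$ and the left side of (3) is at least 1 for all long windows. The sum $\sum_EI_\ell$ is continuous in $\theta$ and tends to 0 as $\theta\to0$. If it ever equals $K+1$, take that $\theta$. Otherwise any large $\theta$ works, because $\mu_\ell\to\max X_\ell$, and $\rho>0$ implies $\sum_{J_t}\max X_\ell>t$.

By Lemma 2, $\theta(\sum_{J_t}\mu_\ell-t)\ge1/n$ for every window. So $\mathscr F$ implies $W(t)>t$ for every window. Each late job has the same $I_\ell$ as its twin, so $I\le2K+2$. Lemma 4 gives
$$\sigma\ge\frac{p\,e^{-2K-2}}{4.5\,n^3(1+b)(2K+3)} .$$
Since $2K+3\le3(1+K)$ and $13.5e^2<100$, Lemma 1 completes the proof. ∎

The factor $p$ is necessary in a bound in terms of $\rho_{\rm CB}$. Take two tasks with periods and deadlines 3. Let $\mathcal C_1=1$, and let $\mathcal C_2$ be 3 with probability $p$ and 2 otherwise. Then $\rho_{\rm CB}=1$ and $\Phi_2=p$.

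The square arises only from non-harmonic periods. Suppose that every $T_i$ divides $D$ or is at least $D$. Then $n_i(t)\ge\max(t/D,1/n)\,n_i(D)$, so a margin of 1 on the left side of (3) at $t=D$ gives a margin of $1/n$ at every window. Choosing $\theta$ as above with $J_D$ in place of $E$ gives $I\le K+1$. Theorem 1 then holds with $\rho_{\rm CB}$ in place of $\rho_{\rm CB}^2$.

### B. Further Improvement

Theorem 1 is weak when a single execution time is about as rare as the miss itself. For the exact $\rho$, we now remove the dependence on $p$. We sort execution times into levels by rarity, treat the choice of levels as a discrete problem, and tilt only within a level.

Assume $\rho>0$ and fix $\varepsilon>0$. Throughout this subsection,
$$K=\ln\frac2\rho,\qquad c=\frac{2\ln 2n}{\varepsilon},\qquad b=c+\ln2n,\qquad\gamma=e^{-b}=\frac{e^{-c}}{2n}.$$

For $0<u\le1$ let $q_\ell(u)=\max\{x:\mathbb P(X_\ell\ge x)\ge u\}$. This function is nonincreasing. If $U$ is uniform on $(0,1]$, then $q_\ell(U)$ has the law of $X_\ell$.

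**Definition 4.** At *level* $j\in\{0,1,2,\dots\}$, job $\ell$ has execution time $q_\ell(\gamma^j\max(U,\gamma))$. For a vector $j$ of levels, $\mathbb P_j$ is the corresponding product law and $|j|$ is the sum of the levels.

At level $j$ the largest value is $q_\ell(\gamma^{j+1})$, and it has probability at least $e^{-b}$. Every value at a higher level is at least this large.

An event is *increasing* if it is preserved when execution times are increased.

**Lemma 5.** Let $\mathscr G$ be an increasing event on a set of jobs, and let $j$ range over the level vectors of these jobs. Then
$$\sup_j\gamma^{|j|}\mathbb P_j(\mathscr G)\le\mathbb P(\mathscr G)\le\sum_j\gamma^{|j|}\mathbb P_j(\mathscr G).$$

*Proof.* Write $X_\ell=q_\ell(U_\ell)$ with independent uniform $U_\ell$. The event that $U_\ell\le\gamma^{j_\ell}$ for all $\ell$ has probability $\gamma^{|j|}$. Given this event, the variables $U_\ell/\gamma^{j_\ell}$ are independent and uniform. Each $X_\ell$ is at least the level-$j_\ell$ value built from $U_\ell/\gamma^{j_\ell}$, which proves the first inequality.

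The two values are equal when also $U_\ell>\gamma^{j_\ell+1}$. Every outcome satisfies $\gamma^{j_\ell+1}<U_\ell\le\gamma^{j_\ell}$ for all $\ell$ for exactly one vector $j$. This proves the second inequality. ∎

**Lemma 6.** Every long window $t$ has a level vector $j^t$ on $J_t$ such that
$$\alpha_t:=\mathbb P_{j^t}(W(t)>t)\ge e^{c|j^t|-K}, \tag{4}$$
and no late job has a higher level than its twin. In particular, $c|j^t|\le K$.

*Proof.* If (4) failed for all vectors, Lemma 5 would give
$$\rho<e^{-K}\sum_j(2n)^{-|j|}\le\frac\rho2\Big(1-\frac1{2n}\Big)^{-n}\le\rho .$$
Exchanging the levels of a late job and its twin changes neither side of (4). ∎

For $\theta>0$, let $\Lambda_{\ell,j}$, $\mu_{\ell,j}$ and $I_{\ell,j}$ be the quantities of Definition 3 for job $\ell$ at level $j$. The mean $\mu_{\ell,j}$ is nondecreasing in $j$. Put
$$A_{\ell,j}=\Lambda_{\ell,j}-cj,\qquad \pi_{\ell,j}=\theta\mu_{\ell,j}-A_{\ell,j}=I_{\ell,j}+cj\in[cj,\ cj+b]. \tag{5}$$

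For a level vector $v$ on $E$, define its *price* $\pi(v)=\sum_E\pi_{\ell,v_\ell}$. Write $A_\ell=A_{\ell,v_\ell}$ for an early job, and give each late job the value $A_\ell$ of its twin. With $R_t=\theta t-\sum_{J_t}A_\ell$, we have
$$W(t)>t\iff\sum_{J_t}(\theta X_\ell-A_\ell)>R_t. \tag{6}$$

As in Theorem 1, we would like to raise $\theta$ until the price is about $K$. However, the price jumps when a job changes level. We therefore cap the levels, so that the final jump occurs only if some vector $j^t$ uses a level at least as high. That vector will pay for the jump.

**Definition 5.** Consider a triple $(\kappa,\theta,v)$, where $\kappa$ and $v$ are level vectors on $E$ and $\theta>0$. A long window $t$ is *covered* if $j^t_\ell\le\kappa_\ell$ for all $\ell\in E$. It is *settled* if $R_t\le\pi(v)-2$. The triple is *admissible* if:

- **C-1:** each $v_\ell$ maximizes $A_{\ell,j}$ over $0\le j\le\kappa_\ell$;
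- **C-2:** $\pi(v)\le K+2$;
- **C-3:** every long window is covered or settled.

**Lemma 7.** In an admissible triple, $R_t\le K$ for every long window $t$.

*Proof.* For a settled window this follows from C-2. For a covered window, C-1 and the twin condition of Lemma 6 give
$$A_{\ell,j^t_\ell}\le A_\ell\quad\text{for all }\ell\in J_t. \tag{7}$$
By (4), Markov's inequality and (7),
$$e^{-K}\le e^{-c|j^t|}\alpha_t\le\exp\Big(\sum_{J_t}A_{\ell,j^t_\ell}-\theta t\Big)\le e^{-R_t}.\qquad∎$$

**Lemma 8.** Some admissible triple has one of the following properties.

(a) Every long window is settled.

(b) Raising the level of one early job $z$ gives a vector $v'$ that satisfies C-1 and has $\pi(v')>K+2$. Moreover, some covered, unsettled window $s$ has $j^s_z\ge v'_z$.

*Proof.* Admissible triples exist: take caps that cover all long windows, $v=0$, and a small $\theta$. Fix a vector $\kappa$ that minimizes $|\kappa|$ over admissible triples. Assume that (a) fails for all admissible triples with this $\kappa$.

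The function $\hat A_\ell(\theta)=\max_{j\le\kappa_\ell}A_{\ell,j}(\theta)$ is convex and vanishes at 0. A late job uses the function of its twin. Under C-1, window $t$ is settled exactly when
$$t+\frac2\theta\le\sum_E\mu_{\ell,v_\ell}+\sum_{J_t\setminus E}\frac{\hat A_\ell(\theta)}\theta .$$
Here $\mu_{\ell,v_\ell}$ is a subgradient of $\hat A_\ell$ at $\theta$, and $\hat A_\ell(\theta)/\theta$ is nondecreasing. So a settled window stays settled if we increase $\theta$ and choose any new maximizers. It also stays settled if we keep $\theta$ and move to higher maximizers. Both moves therefore preserve C-3.

For a covered window, (7) gives $R_t\le\theta t-\sum_{J_t}A_{\ell,j^t_\ell}$. This tends to $-\infty$ as $\theta\to\infty$, because $\alpha_t>0$. Since prices are nonnegative and (a) fails, the admissible values of $\theta$ are bounded. There are finitely many vectors $v\le\kappa$ and all conditions are closed, so there is a largest admissible $\theta$. At this $\theta$, choose an admissible $v$ with the largest $|v|$. Then $\pi(v)<K+2$, since otherwise Lemma 7 would give (a).

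Suppose that every $v_\ell$ is the highest maximizer. At a slightly larger $\theta'$, every maximizer is also a maximizer at $\theta$, by continuity. A vector of such maximizers has price at most $\pi(v)$ at $\theta$, by (5). Its price at $\theta'$ is therefore below $K+2$, which contradicts the choice of $\theta$.

Hence some job $z$ has a maximizer $v'_z$ with $v_z<v'_z\le\kappa_z$. The choice of $v$ gives $\pi(v')>K+2$.

Finally, lower $\kappa_z$ by one and keep $\theta$ and $v$. This preserves C-1, C-2 and the set of settled windows. By the choice of $\kappa$, it must violate C-3. So some unsettled window $s$ was covered and has $j^s_z=\kappa_z\ge v'_z$. ∎

Fix the triple of Lemma 8, and put $v'=v$ in case (a). In both cases $v$ and $v'$ give the same values $A_\ell$, and by Lemma 7,
$$R_t\le\pi(v')-2\quad\text{for every long window }t. \tag{8}$$
We now treat the early and the late jobs separately.

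**Lemma 9.** With probability at least $(2n)^{-|v'|-4}e^{-\pi(v')-2b}$, we have $W(t)>t$ for every short window and
$$\sum_E(\theta X_\ell-A_\ell)>\pi(v')-1 .$$

*Proof.* Give each early job the number $\mu_\ell=\mu_{\ell,v'_\ell}$, and each late job the number of its twin. By (5), $\theta\mu_\ell\ge A_\ell$. Together with (8), this gives for every long window $u$
$$\theta\sum_{J_u}\mu_\ell\ge\pi(v')+\sum_{J_u}A_\ell\ge\theta u+2 .$$
By Lemma 2, $\theta(M(t)-t)\ge2/n$ for every short window.

Within each task, rearrange the levels $v'$ of the early jobs into nonincreasing order. The tilted means over $J_t$ now sum to $M(t)$ for short $t$, and their sum over $E$ is unchanged. Apply Lemma 4 to the early jobs at these levels, in release order. Here $I=\pi(v')-c|v'|$.

The event $\mathscr F$ implies both conclusions and is increasing. By Lemma 5, its probability under $\mathbb P$ is at least $\gamma^{|v'|}(2n)^{-4}e^{-I-2b}$, which is the stated bound. ∎

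**Lemma 10.** With probability at least $(2n)^{|v'|-(2K+4)/c-4}\,e^{\pi(v')-2K-4-2b}$,
$$\sum_{J_t\setminus E}(\theta X_\ell-A_\ell)\ge R_t-\pi(v')+1\quad\text{for every long window }t. \tag{9}$$

*Proof.* We distinguish two cases.

*Case 1: $\pi(v)+\pi(v')\le2K+4$.* Give each late job the level that its twin has in $v$, and apply Lemma 4 to the late jobs in release order. Since $\theta\mu_{\ell,v_\ell}\ge A_\ell$, the left side of (9) exceeds $-1$ on $\mathscr F$. By (8), the right side is at most $-1$.

As in Lemma 9, this event has probability at least $(2n)^{-|v|-4}e^{-\pi(v)-2b}$. The stated bound follows from $c(|v|+|v'|)\le\pi(v)+\pi(v')\le2K+4$.

*Case 2: $\pi(v)+\pi(v')>2K+4$.* By C-2 we are in case (b) of Lemma 8. Write $j=j^s$ and $\alpha=\alpha_s$. For a long window $t$, let $G_t\subseteq E\setminus\{z\}$ consist of the twins, other than $z$, of the late jobs in $J_t$.

Work under $\mathbb P_j$, with $Y_\ell=\theta X_\ell-\Lambda_{\ell,j_\ell}$. The variables $e^{Y_\ell}$ are independent with mean 1, and the sets $J_s\setminus G_t$ form a chain. By the maximal inequality for nonnegative martingales, with probability at least $1-\alpha/2$,
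$$\sum_{J_s\setminus G_t}Y_\ell<\ln(2/\alpha)\quad\text{for all long }t .$$
With probability at least $\alpha/2$, this holds together with $W(s)>s$. By (7), $\theta X_\ell-A_\ell\le Y_\ell+cj_\ell$. Subtracting the terms outside $G_t$ from (6), and using (4), we obtain
$$\sum_{G_t}(\theta X_\ell-A_\ell)>R_s-\ln(2/\alpha)-c|j|\ge R_s-K-\ln2 .$$
Window $s$ is unsettled, so the last expression exceeds $\pi(v)-K-3$. By the case assumption, this exceeds $K-\pi(v')+1$. Lemma 7 now gives
$$\sum_{G_t}(\theta X_\ell-A_\ell)\ge R_t-\pi(v')+1\quad\text{for all long }t. \tag{10}$$

Event (10) is increasing and involves only $G_D$. By Lemma 5, its probability under $\mathbb P$ is at least $\gamma^{|j|-j_z}\alpha/2$. The late jobs with twins in $G_D$ have the same joint law as those twins, so they satisfy the corresponding inequalities with the same probability.

There remains at most one late job $\ell$, whose twin is $z$. Independently, with probability at least $\gamma^{v_z+1}$, it has $X_\ell\ge q_z(\gamma^{v_z+1})$. Then $\theta X_\ell\ge\Lambda_{z,v_z}\ge A_\ell$, so its term in (9) is nonnegative.

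Put $d=v'_z-v_z=|v'|-|v|$, so that $d\le j_z-v_z$. By (4), the probability of (9) is at least
$$\tfrac12\gamma^{|j|-d+1}e^{c|j|-K}=\tfrac12(2n)^{d-|j|}e^{cd-K-b}.$$
We have $c(|v|+|j|)\le2K+2$, so $d-|j|\ge|v'|-(2K+2)/c$. By (5) and C-2,
$$cd\ge\pi(v')-\pi(v)-b\ge\pi(v')-K-2-b .$$
These two estimates give the stated bound. ∎

**Theorem 2.** For every task set in the model of Section II and every $\varepsilon>0$,
$$\Phi_k\ \ge\ \sigma\ \ge\ (\rho/15)^{2+\varepsilon}\,(2n)^{-12-8/\varepsilon}.$$

*Proof.* We may assume $\rho>0$. The events of Lemmas 9 and 10 involve disjoint sets of jobs, so they are independent. By (6), together they imply $W(t)>t$ for every window. Hence
$$\sigma\ge(2n)^{-(2K+4)/c-8}e^{-2K-4-4b}=e^{-(K+2)(2+\varepsilon)}(2n)^{-12-8/\varepsilon}.$$
Finally, $e^{-(K+2)}=\rho/(2e^2)\ge\rho/15$, and Lemma 1 applies. ∎

For $\rho>0$, write $L=\ln(15/\rho)$. Optimizing $\varepsilon$ gives
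$$\ln(1/\Phi_k)\le2L+6\sqrt{L\ln2n}+12\ln2n .$$

**Corollary 1.** Suppose that $\tau_1,\dots,\tau_{k-1}$ never miss their deadlines. Let $\mathrm{ALG}_k$ be the output of Algorithm 1 of [1] with the exact $\rho$. For every $\varepsilon>0$, every safe upper bound on $\mathrm{WCDFP}_k$ is at least
$$\Big(\frac{\mathrm{ALG}_k}{15N}\Big)^{2+\varepsilon}(2n)^{-12-8/\varepsilon}.$$

*Proof.* Combine Theorem 2 with (1). ∎

## VI. Evaluations

We evaluate the lower bounds on a family whose WCDFP can be determined exactly. It extends the example of Section III.

### A. Task Sets That Attain the Exponent

Fix $k\ge2$ and $0<p<1$. A job of $\tau_i$ is *abnormal* with probability $p$, and then executes for $2\cdot3^{i-1}$. Otherwise it is *normal* and executes for $3^{i-1}$. Deadlines equal periods, and
$$T_1=3^k-2,\qquad T_{j+1}=T_1+2\cdot3^{j-1}\quad(1\le j<k).$$
Thus $T_1<\dots<T_k<2T_1$, the priorities are rate-monotonic, and $n=2k-1$.

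**Lemma 11.** For this task set, $\rho=p^{k+1}$ and $\sigma=p^{2k-1}$.

*Proof.* The demand is constant on $(0,T_1]$ and on each $(T_j,T_{j+1}]$, so only the windows $T_1,\dots,T_k$ matter. The largest value of $W(T_1)$ is $3^k-1=T_1+1$. Hence window $T_1$ is overloaded exactly when all $k$ first jobs are abnormal.

Window $T_{j+1}$ contains two jobs of each of $\tau_1,\dots,\tau_j$ and one job of each other task. If the jobs of $\tau_1,\dots,\tau_{j-1}$ are normal and the other $k-j+2$ jobs are abnormal, the demand is
$$(3^{j-1}-1)+4\cdot3^{j-1}+(3^k-3^j)=T_{j+1}+1 .$$
Making one of these $k-j+2$ jobs normal removes at least $3^{j-1}$. Making all jobs of $\tau_1,\dots,\tau_{j-1}$ abnormal adds only $3^{j-1}-1$. So the window is overloaded exactly when these $k-j+2$ jobs are abnormal.

The smallest overload probability is $p^{k+1}$, at $j=1$. Overloading all windows requires all $2k-1$ jobs to be abnormal. ∎

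**Lemma 12.** For this task set, $\tau_1,\dots,\tau_{k-1}$ never miss, and $\mathrm{WCDFP}_k\le\sigma$.

*Proof.* Fix any release time pattern. Call a time $s$ *clean* if no job of $\tau_1,\dots,\tau_{k-1}$ released before $s$ is pending at $s$. Time 0 is clean. In an interval of length $T_1-1$, these tasks release at most one job each, with total work at most $3^{k-1}-1<T_1-1$. Hence every clean time is followed by another less than $T_1$ later, and these tasks never miss.

Suppose that a job of $\tau_k$ released at $r$ misses its deadline. Let $s$ be the last clean time with $s\le r$, so that $s>r-T_1$. Throughout $[s,r+T_k)$, the processor executes this job or higher priority jobs released from $s$ on, and this job does not finish. So for every window $t$, its execution time plus the higher priority work released in $[s,s+t)$ exceeds $t$.

Take $t=T_1+1$. One job per task supplies at most $T_1+1$ units, so some task releases twice in $[s,s+T_1]$. This task can only be $\tau_1$, and it must release at $s$. Thus $s$ is the unique release time of $\tau_1$ in $(r-T_1,r]$, which is determined by the release time pattern alone.

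From this fixed $s$, only the first $n_i(t)$ jobs of $\tau_i$ can be released in $[s,s+t)$. The inequalities above therefore hold for all windows with probability at most $\sigma$. ∎

**Theorem 3.** For every $k\ge2$ and $0<p<1$, the task set above has higher priority tasks that never miss, and
$$\mathrm{WCDFP}_k=p^{2k-1}=\rho^2/p^3=\rho^{\,2-3/(k+1)} .$$

*Proof.* Combine Lemmas 1, 11 and 12. ∎

### B. The Size of the Gap

Fixing a large $k$ and letting $p\to0$ shows that no exponent below 2 is possible in Theorem 2, whatever dependence on $n$ is allowed. Fixing $p$ and letting $k\to\infty$ shows that the exponent in Theorem 1 cannot be lowered either.

The table uses $p=0.025$ and the task counts from the experiments of [1]. The entries come from Lemma 11 and Theorem 3. Algorithm 1 of [1], carry-in and inflation all return at least $\rho$.

| Tasks $k$ | $\rho$ | Exact $\mathrm{WCDFP}_k$ |
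|---|---|---|
| 5 | $2.4\times10^{-10}$ | $3.8\times10^{-15}$ |
| 15 | $2.3\times10^{-26}$ | $3.5\times10^{-47}$ |
| 25 | $2.2\times10^{-42}$ | $3.2\times10^{-79}$ |

In these task sets the synchronous pattern is exactly the worst case. The whole gap between the two columns comes from keeping a single window, so a better count of starting points cannot remove it.

## VII. Related Work

Deterministic fixed-priority analysis by time windows goes back to [2], [7]. Our restriction to long windows is related to the reduction in [2] to period ratios below two. The construction in Section VI borrows the shape of the extremal task sets of [2], in which the gaps between periods match execution times.

Probabilistic analyses of the synchronous pattern were developed in [4]–[6], and safe versions in [3] and [1]. The latter is the closest work to ours. Monte Carlo analysis [8] gives statistical accuracy guarantees, and [9] treats dependent execution times. We know of no earlier worst-case bound on the exponent lost by using a single window.

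Several of our tools are classical. Exponential tilting is the standard route to large deviation lower bounds [10]. Optional stopping is a standard way to bound the probability that a walk stays positive; walks with non-identical steps are studied in [12], [13]. Joining a forward walk to a backward walk appears in the ballot theorem of [11], where the two parts are matched by a local limit theorem. Lemma 4 matches them by moving the junction one step at a time, which needs no regularity assumption. Treating large items discretely and small items fractionally follows knapsack approximation schemes such as [14].

## VIII. Conclusions

For independent execution times and constrained deadlines, and when higher priority tasks never miss, the best single window gives at least half of the true failure exponent, up to the lower-order terms of Theorem 2. The fraction one half is optimal, already for rate-monotonic tasks with two execution times each. Up to these terms and the factor $N$, the bound returned by the algorithm of [1] can therefore be squared on some task sets and cannot be improved further on any.

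The constants in our lower bounds are large, so they are informative mainly for very small failure probabilities. It remains open whether Theorem 2 holds with exponent exactly 2 and a loss polynomial in $n$.

## References

[1] J. Liu, X. Jiang, Y. Mu, W. Yi, and N. Guan, "Exploring busy period for worst-case deadline failure probability analysis," arXiv:2509.10479, 2025.

[2] C. L. Liu and J. W. Layland, "Scheduling algorithms for multiprogramming in a hard-real-time environment," *J. ACM*, vol. 20, no. 1, 1973.

[3] K.-H. Chen, M. Günzel, G. von der Brüggen, and J.-J. Chen, "Critical instant for probabilistic timing guarantees: Refuted and revisited," in *RTSS*, 2022.

[4] D. Maxim and L. Cucu-Grosjean, "Response time analysis for fixed-priority tasks with multiple probabilistic parameters," in *RTSS*, 2013.

[5] K.-H. Chen and J.-J. Chen, "Probabilistic schedulability tests for uniprocessor fixed-priority scheduling under soft errors," in *SIES*, 2017.

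[6] G. von der Brüggen, N. Piatkowski, K.-H. Chen, J.-J. Chen, and K. Morik, "Efficiently approximating the probability of deadline misses in real-time systems," in *ECRTS*, 2018.

[7] J. Lehoczky, L. Sha, and Y. Ding, "The rate monotonic scheduling algorithm: Exact characterization and average case behavior," in *RTSS*, 1989.

[8] S. Bozhko, G. von der Brüggen, and B. B. Brandenburg, "Monte Carlo response-time analysis," in *RTSS*, 2021.

[9] F. Marković, P. Roux, S. Bozhko, A. V. Papadopoulos, and B. B. Brandenburg, "CTA: A correlation-tolerant analysis of the deadline-failure probability of dependent tasks," in *RTSS*, 2023.

[10] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[11] L. Addario-Berry and B. A. Reed, "Ballot theorems for random walks with finite variance," arXiv:0802.2491, 2008.

[12] D. Denisov, A. Sakhanenko, and V. Wachtel, "First-passage times for random walks with non-identically distributed increments," arXiv:1611.00493, 2016.

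[13] S. Ott and Y. Velenik, "Finite-time trajectorial estimates for inhomogeneous random walks," arXiv:2511.09274, 2025.

[14] S. Sahni, "Approximate algorithms for the 0/1 knapsack problem," *J. ACM*, vol. 22, no. 1, 1975.
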